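# A direct convergence proof for a viscosity regularization iterative method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the strong convergence theorem of Li and Zhao for a viscosity iteration involving an $m$-accretive operator $A$ and a nonexpansive mapping $S$ in a real uniformly smooth Banach space. As in their theorem, the resolvent parameters tend to some $r>0$, the errors are summable, and the fixed points of $S(\mathrm{Id}+rA)^{-1}$ are assumed to exist and to be exactly the common solutions. The limit is found by minimizing one convex function, built from weighted means of the squared distances to the iterates. Neither the convergence of an implicit path nor a Banach limit is used. The control conditions are those of Li and Zhao, except that their condition on successive differences is dropped.

**Keywords:** Accretive operator, viscosity iteration, asymptotic center, weighted mean, uniform smoothness.

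**2010 MSC:** 47H06, 47H09, 47J25.

## 1. Introduction and preliminaries

Throughout, $E$ is a real uniformly smooth Banach space with dual $E^*$, and $J:E\to E^*$ is its normalized duality mapping, determined by
$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$
Two standard properties of such a space will be used: $E$ is reflexive, and $J$ is single-valued and norm-to-norm uniformly continuous on bounded sets [5]. Since $2\langle x,J(x+y)\rangle\le\|x\|^2+\|x+y\|^2$, we have
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1.1}$$
By uniform continuity of $J$, for each $N>0$ there is therefore a function $\varepsilon\ge0$, with $\varepsilon(\tau)\to0$ as $\tau\to0$, such that
$$\|x+\tau y\|^2\le\|x\|^2+2\tau\langle y,Jx\rangle+\tau\varepsilon(\tau),\qquad \|x\|,\|y\|\le N,\quad 0<\tau<1. \tag{1.2}$$

Let $C\subset E$ be nonempty, closed and convex. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. We write $\mathrm{Fix}(T)$ for the fixed point set of $T$. A retraction $Q_C:E\to C$ is *sunny* if $Q_C(tx+(1-t)Q_Cx)=Q_Cx$ for all $x\in E$ and $t\in(0,1)$.

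An operator $A\subset E\times E$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *$m$-accretive* if, in addition, $\mathrm{Id}+sA$ is onto for every $s>0$. Each resolvent $R_s=(\mathrm{Id}+sA)^{-1}:E\to\mathrm{Dom}(A)$ is then nonexpansive, with fixed point set $A^{-1}(0)$ [2]. We put $R_0=\mathrm{Id}$. If $r>0$, $s\ge0$ and $u=R_rx$, then $(x-u)/r\in Au$, so $u=R_s\big(u+\frac sr(x-u)\big)$. Hence
$$\|R_sx-R_rx\|\le\Big|1-\frac sr\Big|\,\|x-R_rx\|. \tag{1.3}$$

Anchored iterations go back to Halpern [8], and Moudafi [16] replaced the anchor by a contraction $g$. In uniformly smooth spaces, their analysis usually passes through the implicit path
$$z_\kappa=\kappa g(z_\kappa)+(1-\kappa)Tz_\kappa,\qquad 0<\kappa<1,$$
where $T$ is nonexpansive and has a fixed point. This path converges strongly as $\kappa\to0$, by Reich [17] for constant $g$ and by Xu [21] in general. One compares the iterates with $z_\kappa$, lets $n\to\infty$ and then $\kappa\to0$, and finishes with a lemma on real recursions such as that of Liu [14]. Versions of this route appear in Shioji and Takahashi [18], Kim and Xu [10], Suzuki [20], Yao, Chen and Zhou [22], and Chancelier [3].

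Extending results of Kim and Xu [10] and of Chang, Lee and Chan [4], Li and Zhao [13] studied the scheme
$$\begin{cases}
x_0\in C,\\
x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_ny_n,\\
y_n=\delta_nx_n+\lambda_nS\rho_n+\omega_nQ_Ce_n,\\
\rho_n=R_{r_n}x_n,\qquad n\ge0.
\end{cases} \tag{1.4}$$
Their convergence proof follows the same route, and quotes the convergence of the path as a lemma.

In this paper their theorem is proved without the path. The closest earlier argument is the proof of Reich's theorem itself, in the form given by Morales [15] and reproduced in [12, Section 3]. There one takes an asymptotic center, in the sense of Edelstein [6], of a sequence on the path, selects a fixed point in it, and moves that point toward the anchor. We apply this device to the iterates. What appears to be new is that the squared distances are first averaged with the weights that solve the recursion of the method. A single variation then gives convergence of the whole sequence.

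Two classical facts are needed, and we prove both. The first follows from the fixed point theorems of Kirk [11] and Baillon [1]. Its proof uses the familiar method of minimal invariant sets [7].

**Lemma 1.1.** *Let $T:C\to C$ be nonexpansive. Let $\varphi:C\to\mathbb R$ be convex and continuous, with bounded sublevel sets and with $\varphi(Tu)\le\varphi(u)$ for all $u\in C$. Then $\varphi$ attains its minimum at a fixed point of $T$.*

*Proof.* By reflexivity, the minimizers of $\varphi$ form a nonempty weakly compact convex set, and this set is $T$-invariant. By Zorn's lemma it contains a minimal nonempty closed convex $T$-invariant set $K$. Fix $u_0\in K$. The contraction principle gives $z_n\in K$ with $z_n=\frac1nu_0+(1-\frac1n)Tz_n$, so $z_n-Tz_n\to0$. Passing to a subsequence, assume that $z_n\rightharpoonup z\in K$.

The function $\psi(u)=\limsup_n\|z_n-u\|^2$ is convex and continuous on $K$, and $\psi(Tu)\le\psi(u)$. By minimality, each nonempty sublevel set of $\psi$ equals $K$. Thus $\psi$ is a constant $\Delta$ on $K$.

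Apply (1.2) with $x=z_n-z_m$, once with $y=z_m-z$ and once with $y=z-z_n$. These two vectors add up to $-x$, so
$$\big\|z_n-\big((1-\tau)z_m+\tau z\big)\big\|^2+\big\|(1-\tau)z_n+\tau z-z_m\big\|^2\le2(1-\tau)\|z_n-z_m\|^2+2\tau\varepsilon(\tau).$$
Take the upper limit in $n$, using weak lower semicontinuity of the norm in the second term. This gives
$$\Delta+\|z-z_m\|^2\le2(1-\tau)\Delta+2\tau\varepsilon(\tau).$$
The upper limit in $m$ now gives $\Delta\le\varepsilon(\tau)$ for every $\tau\in(0,1)$. Hence $\Delta=0$, so $z_n\to z$ in norm and $Tz=z$. $\square$

The second fact is a form of the asymptotic regularity results of Ishikawa [9] and Suzuki [19], and the proof is a variant of their argument. From now on, $o(1)$ denotes a null sequence of numbers or a norm-null sequence of vectors.

**Lemma 1.2.** *Let $T:C\to C$ be nonexpansive, and let $\{x_n\}\subset C$ be bounded, with*
$$x_{n+1}=x_n+t_n(Tx_n-x_n)+o(1),\qquad 0<\liminf_n t_n\le\limsup_n t_n<1 .$$
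*Then $Tx_n-x_n\to0$.*

*Proof.* Put $d_n=Tx_n-x_n$ and $\ell=\limsup_n\|d_n\|<\infty$. We may assume that $\sigma\le t_n\le1-\sigma$ for some $\sigma>0$. We have
$$d_{n+1}=(1-t_n)d_n+(Tx_{n+1}-Tx_n)+o(1),\qquad \|Tx_{n+1}-Tx_n\|\le t_n\ell+o(1).$$
Hence, uniformly over $f\in E^*$ with $\|f\|\le1$,
$$(1-t_n)\big(\ell-\langle d_n,f\rangle\big)\le\ell-\langle d_{n+1},f\rangle+o(1). \tag{1.5}$$
Choose $n_k\to\infty$ and $\|f_k\|\le1$ with $\langle d_{n_k},f_k\rangle\to\ell$. Since $1-t_n\ge\sigma$ and $\langle d_n,f_k\rangle\le\ell+o(1)$, induction on $j$ using (1.5) shows that $\langle d_{n_k-j},f_k\rangle\to\ell$ as $k\to\infty$, for each fixed $j\ge0$. Therefore, for every $m\ge1$,
$$2\sup_n\|x_n\|\ge\liminf_k\,\langle x_{n_k}-x_{n_k-m},f_k\rangle=\liminf_k\sum_{j=1}^mt_{n_k-j}\langle d_{n_k-j},f_k\rangle\ge m\sigma\ell .$$
Thus $\ell=0$. $\square$

## 2. Main results

**Theorem 2.1.** *Let $A$ be an $m$-accretive operator on a real uniformly smooth Banach space $E$, with $C=\overline{\mathrm{Dom}(A)}$ convex. Let $S:C\to C$ be nonexpansive, let $g:C\to C$ be an $\alpha$-contraction, and let $Q_C$ be the sunny nonexpansive retraction of $E$ onto $C$. Define $\{x_n\}$ by (1.4), where $\{e_n\}\subset E$ is bounded, $r_n\ge0$, and $\alpha_n,\beta_n,\gamma_n,\delta_n,\lambda_n,\omega_n\in(0,1)$. Suppose that*

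(a) $\alpha_n+\beta_n+\gamma_n=\delta_n+\lambda_n+\omega_n=1$ *for all $n$;*

(b) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(c) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(d) $\sum_n\omega_n<\infty$ *and* $\limsup_n\delta_n<1$;

(e) $r_n\to r\in(0,\infty)$.

*If $F:=\mathrm{Fix}(S)\cap A^{-1}(0)$ is nonempty and equals $\mathrm{Fix}(SR_r)$, then $\{x_n\}$ converges strongly to a point $p\in F$, and $p$ is the only solution in $F$ of*
$$\langle g(p)-p,J(p-q)\rangle\ge0,\qquad\forall q\in F. \tag{2.1}$$

*Proof.* Put $c=1-\alpha$ and $T=SR_r:C\to C$, so that $T$ is nonexpansive and $\mathrm{Fix}(T)=F$.

We begin with the basic estimates. Let $q\in F$ and $B=\sup_n\|Q_Ce_n-q\|<\infty$. Since $\|S\rho_n-q\|\le\|x_n-q\|$, we have
$$\|y_n-q\|\le\|x_n-q\|+B\omega_n. \tag{2.2}$$
Consequently,
$$\begin{aligned}\|x_{n+1}-q\|&\le(1-c\alpha_n)\|x_n-q\|+\alpha_n\|g(q)-q\|+B\omega_n\\&\le\max\{\|x_n-q\|,\ \|g(q)-q\|/c\}+B\omega_n,\end{aligned}$$
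and $\{x_n\}$ is bounded by (d). From (1.3) and (e) we get $S\rho_n-Tx_n\to0$. As $\alpha_n,\omega_n\to0$, the scheme becomes
$$x_{n+1}=x_n+t_n(Tx_n-x_n)+o(1),\qquad t_n=\gamma_n\lambda_n=(1-\alpha_n-\beta_n)(1-\delta_n-\omega_n).$$
By (c) and (d), $0<\liminf_n t_n\le\limsup_n t_n<1$. Lemma 1.2 yields
$$Tx_n-x_n\to0,\qquad x_{n+1}-x_n\to0. \tag{2.3}$$

Write $x_{n+1}=v_n+\alpha_n(g(x_n)-x_n)$, where $v_n=(1-\gamma_n)x_n+\gamma_ny_n$. By (2.2), $\|v_n-q\|^2\le\|x_n-q\|^2+L\omega_n$ for some constant $L=L(q)\geq 0$. Hence (1.1) gives
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+L\omega_n+2\alpha_n\langle g(x_n)-x_n,J(x_{n+1}-q)\rangle .$$
Put $b_n(q)=\|x_n-q\|^2+L\sum_{k\ge n}\omega_k$. By (2.3) and the uniform continuity of $J$,
$$b_{n+1}(q)\le b_n(q)+2\alpha_n\big(\langle g(x_n)-x_n,J(x_n-q)\rangle+o(1)\big),\qquad\forall q\in F. \tag{2.4}$$

Next, we choose the point $p$. For a real sequence $s=\{s_k\}$, define
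$$M_0(s)=0,\qquad M_{n+1}(s)=(1-c\alpha_n)M_n(s)+c\alpha_ns_n .$$
Thus $M_n(s)$ is the linear combination of $s_0,\dots,s_{n-1}$ with the positive weights $c\alpha_k\prod_{k<j<n}(1-c\alpha_j)$. These weights add up to $1-P_n$, where $P_n=\prod_{j<n}(1-c\alpha_j)$. By (b), $P_n\to0$, and the weight of each fixed $s_k$ tends to $0$. So $s_n\to0$ implies $M_n(s)\to0$.

For $u\in C$, let $a(u)$ be the sequence $a_k(u)=\|x_k-u\|^2$, and set
$$\varphi(u)=\limsup_{n\to\infty}M_n(a(u)).$$
Since $\{x_k\}$ is bounded, $\varphi$ is convex, is Lipschitz on bounded sets, and has bounded sublevel sets. By (2.3), $a_k(Tu)\le a_k(u)+o(1)$, so $\varphi(Tu)\le\varphi(u)$. Lemma 1.1 provides a point $p\in F$ that minimizes $\varphi$ on $C$.

We now show that $x_n\to p$. Write $a_n=a_n(p)$, $b_n=b_n(p)$ and $h_n=\langle g(p)-p,J(x_n-p)\rangle$. Since $g$ is an $\alpha$-contraction,
$$\langle g(x_n)-x_n,J(x_n-p)\rangle\le h_n-ca_n .$$
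As $b_n=a_n+o(1)$, inequality (2.4) with $q=p$ gives
$$b_{n+1}\le(1-c\alpha_n)b_n+c\alpha_n\Big(\frac2ch_n-a_n+o(1)\Big).$$
This is the recursion that defines $M_n$. By induction, $b_n\le P_nb_0+\frac2cM_n(h)-M_n(a)+o(1)$, and so
$$c\,\big(a_n+M_n(a)\big)\le2M_n(h)+o(1). \tag{2.5}$$
For $0<\tau<1$, put $p_\tau=p+\tau(g(p)-p)\in C$. By (1.2),
$$a_k(p_\tau)\le a_k-2\tau h_k+\tau\varepsilon(\tau),\qquad\forall k\ge0 .$$
Applying $M_n$ and using (2.5), we obtain, for each fixed $\tau$,
$$M_n(a(p_\tau))+c\tau a_n\le(1-c\tau)M_n(a)+\tau\varepsilon(\tau)+o(1). \tag{2.6}$$
Both terms on the left are nonnegative. Dropping the second and using the minimality of $p$, we find
$$\varphi(p)\le\varphi(p_\tau)\le(1-c\tau)\varphi(p)+\tau\varepsilon(\tau).$$
Hence $c\varphi(p)\le\varepsilon(\tau)$ for every $\tau$, so $\varphi(p)=0$, that is, $M_n(a)\to0$. Dropping the first term in (2.6) instead, we now get $c\limsup_na_n\le\varepsilon(\tau)$ for every $\tau$. Therefore $x_n\to p$.

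It remains to verify (2.1). For $q\in F$, the factor multiplying $2\alpha_n$ in (2.4) converges to $\langle g(p)-p,J(p-q)\rangle$. If this limit were negative, then $\sum_n\alpha_n=\infty$ would force $b_n(q)\to-\infty$, whereas $b_n(q)\ge0$. Thus (2.1) holds. If $p'\in F$ is also a solution, adding the inequalities for $p$ and $p'$ gives
$$0\le\langle g(p)-g(p')-(p-p'),J(p-p')\rangle\le-c\|p-p'\|^2,$$
so $p'=p$. $\square$

The two corollaries in [13] follow as well, again without the condition on successive differences.

**Corollary 2.2.** *Let $E$, $A$, $C$, $g$, $Q_C$, $\{e_n\}$ and the parameters be as in Theorem 2.1, with (a)–(e) satisfied, and suppose that $A^{-1}(0)\ne\emptyset$. Then (1.4) with $S=\mathrm{Id}$ converges strongly to the unique solution of (2.1) in $F=A^{-1}(0)$.*

*Proof.* Apply Theorem 2.1, noting that $\mathrm{Fix}(R_r)=A^{-1}(0)$. $\square$

**Corollary 2.3.** *Let $C$ be a nonempty closed convex subset of a real uniformly smooth Banach space $E$, admitting a sunny nonexpansive retraction $Q_C$. Let $S:C\to C$ be nonexpansive with $F=\mathrm{Fix}(S)\ne\emptyset$. Let $g$, $\{e_n\}$ and the six control sequences be as in Theorem 2.1, with (a)–(d) satisfied. Then (1.4) with $\rho_n=x_n$ converges strongly to the unique solution of (2.1) in $F$.*

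*Proof.* The resolvents were used only to obtain $\|S\rho_n-q\|\le\|x_n-q\|$ for $q\in F$ and $S\rho_n-Tx_n\to0$. Both hold with $\rho_n=x_n$ and $T=S$. $\square$

**Remark 2.4.** Theorem 2.1 contains [13, Theorem 2.1], which assumes in addition that $|\delta_{n+1}-\delta_n|\to0$ and $|\lambda_{n+1}-\lambda_n|\to0$. In the statement printed there, the variational inequality has $f$ in place of $g$ and omits $J$. Inequality (2.1) is the form that appears in their proof.

**Remark 2.5.** Written out in full, the usual proof also needs the content of Lemmas 1.1 and 1.2, the first inside the proof of Reich's theorem. It then extracts a convergent subsequence from the implicit path, identifies the limit of the path, transfers information to the iterates through a double limit, and applies a recursion lemma. Here these four steps are replaced by the definition of $\varphi$ and inequalities (2.5) and (2.6). The choice of weights is what allows this. It makes (2.5) valid along the whole sequence, and it puts there the same means $M_n$ that define $\varphi$.
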